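\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf MOMENT AND TAIL ESTIMATES FOR U-STATISTICS}\\[2mm]
{\bf FROM H\"OLDER'S INEQUALITY}\\[6mm]
{\bf Abstract.}
\end{center}

We give a short, self-contained proof of the moment estimate for $U$-statistics stated by Ostrovsky and Sirota. It consists of a telescoping sum, H\"older's inequality and a count of subsets. No Hoeffding decomposition, martingale inequality, decoupling or symmetrization is needed. For a kernel of degree $d$ and rank $r$, the proof replaces their factor $(p/\ln p)^d$ by $p^{r/2}$. Examples show that this order is exact, and that under norming by the true standard deviation the constant has to depend on the kernel.

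\section{Introduction. Notation. The problem.}

Let $\xi_1,\xi_2,\ldots$ be independent, identically distributed random variables with values in a measurable space $X$, and let $\Phi:X^d\to\mathbb{R}$ be a symmetric measurable kernel. Write $[n]=\{1,\ldots,n\}$, $\xi_I=(\xi_i)_{i\in I}$, and
\begin{equation}
U_n=\binom nd^{-1}\sum_{I\subset[n],\ |I|=d}\Phi(\xi_I),\qquad n\ge d.
\end{equation}
The $L_p$ norm is denoted by $|\cdot|_p$. Moments of $\Phi$ are those of $\Phi(\xi_{[d]})$, and we always assume $\E\Phi=0$ and $0<\Var\Phi<\infty$.

Put $h_m(\xi_{[m]})=\E[\Phi(\xi_{[d]})\mid\xi_{[m]}]$. The {\it rank} $r\in[d]$ is the least $m$ for which $h_m$ is not almost surely zero. By independence and symmetry,
\begin{equation}\label{rank}
\E[\Phi(\xi_I)\mid\xi_J]=h_{|I\cap J|}(\xi_{I\cap J}),\quad\text{which is zero if } |I\cap J|<r.
\end{equation}
We also set $\delta=|h_r|_2>0$ and
\[
s_n=\binom dr\binom nr^{-1/2},\qquad
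\sigma_n^2=\Var U_n,\qquad
\tilde\sigma_n^2=\sum_{m=r}^d\binom dm^2\binom nm^{-1}\Var\Phi .
\]

The main theorem of Ostrovsky and Sirota \cite[Theorem 2.1]{OS16} asserts, for $\Var\Phi=1$ and $p\ge2$, that
\begin{equation}\label{OS1}
\left|\frac{U_n}{\sigma(n)}\right|_p\le C(d,r)\left[\frac p{\ln p}\right]^d|\Phi|_p .
\end{equation}
They derive it from the estimate, numbered (2.10) in their paper,
\begin{equation}\label{OS2}
|U_n|_p\le C(d,r)\,n^{-r/2}\left[\frac p{\ln p}\right]^d|\Phi|_p .
\end{equation}

\medskip
{\bf Our aim is to prove these estimates directly, for all $d$, $r$, $n$ and all real $p\ge2$.}
\medskip

One point in the statement needs care. In \cite{OS16}, $\sigma(n)$ is defined as $\sigma_n$ but evaluated as $\tilde\sigma_n$. The two differ, because in the correct variance formula the $m$-th term carries the variance of the $m$-th Hoeffding projection in place of $\Var\Phi$. We prove (\ref{OS2}) as it stands, (\ref{OS1}) as it stands for $\sigma(n)=\tilde\sigma_n$, and (\ref{OS1}) for $\sigma(n)=\sigma_n$ with the constant divided by $\delta$. With $\sigma(n)=\sigma_n$ and a constant depending on $d$ and $r$ alone, (\ref{OS1}) is false whenever $r<d$ and $p>2$; see Proposition 2.1.

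For the general theory we refer to \cite{Hoeffding,KB}, and for moment and tail inequalities to \cite{AG,BGS,GLZ,O04}. The work closest to our argument is discussed below, at the start of the proof.

\section{Main result: the moment bound for $U$-statistics.}

{\bf Theorem 2.1.} {\it Let $\Phi$ be centered, of rank $r$, with $|\Phi|_p<\infty$ for some $p\ge2$. Then for all $n\ge d$}
\begin{equation}\label{main}
|U_n|_p\le C_r\,(p-1)^{r/2}\,s_n\,|\Phi|_p,\qquad C_r=2^r\sqrt{r!}.
\end{equation}

{\bf Proof.} Items 1 and 2 are commentary. The whole argument is in items 3 and 4.

\medskip
{\bf 1. Earlier results.} The proof in \cite{OS16} splits $U_n$ into Hoeffding components. It then applies a bound for polynomial martingales \cite{OS14}, which rests on Os\c ekowski's form of the Burkholder--Rosenthal inequality \cite{Osekowski}.

Known tools already give the better factor $p^{m/2}$ for the component of degree $m$. One way is by decoupling, symmetrization and Khinchin's inequality \cite[(2.18) and Section 2.5]{GLZ}. The shortest way we know is to iterate the martingale inequality $|\sum D_k|_p^2\le(p-1)\sum|D_k|_p^2$ of Rio \cite{Rio}, which reflects the $2$-smoothness of $L_p$ (cf.\ Pinelis \cite{Pinelis}). So we claim no novelty for the order in $p$. These routes have to construct the components and bound their kernels, prove an inequality for sums, iterate it within each component, and recombine the components. The argument below works on $U_n$ itself and uses no auxiliary inequality for sums.

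\medskip
{\bf 2. Plan of the proof.} We center $U_n$ in one observation after another. Each of the first $r$ centerings costs a factor at most $\sqrt{(p-1)n}$. After $r$ of them, only a fraction of order $n^{-r}$ of the summands is left, and the triangle inequality finishes the proof.

The individual devices are borrowed. The telescoping sum is the usual one in proofs of the Efron--Stein inequality \cite{ES}, and (\ref{step}) is an $L_p$ inequality of that type, cf.\ \cite{BBLM}. Testing $F$ against its $(p-1)$-st power and closing the estimate by H\"older's inequality is the method of Chatterjee \cite[Theorem 1.5(iii)]{Chatterjee}. Iterated differences were used for variances by Houdr\'e \cite{Houdre}, and for variances and bounded functions by Bobkov, G\"otze and Sambale \cite[Theorems 1.8 and 1.1]{BGS}.

\medskip
{\bf 3. One application of H\"older's inequality.} For functions of $\xi_{[n]}$, let $\E_k$ denote integration in $\xi_k$ alone, and let $\Delta_k=1-\E_k$. The $\E_k$ are commuting projections of norm one in $L_p$. Put $\varphi(u)=|u|^{p-2}u$, so that $\varphi'(u)=(p-1)|u|^{p-2}$.

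Let $F,D\in L_p$ with $\E_kD=0$. Since $\varphi(\E_kF)$ does not depend on $\xi_k$, we have $\E[\varphi(\E_kF)D]=0$. The variables $F_t=tF+(1-t)\E_kF$, $0\le t\le1$, satisfy $|F_t|_p\le|F|_p$. Hence, by H\"older's inequality with exponents $p/(p-2)$, $p$, $p$,
\begin{equation}\label{holder}
\begin{split}
\E[\varphi(F)D]&=\E[(\varphi(F)-\varphi(\E_kF))D]
=\int_0^1\E[\varphi'(F_t)\,(\Delta_kF)\,D]\,dt\\
&\le(p-1)\,|F|_p^{p-2}\,|\Delta_kF|_p\,|D|_p .
\end{split}
\end{equation}

{\bf 4. Successive centering.} Put $a_j=|\Delta_1\cdots\Delta_jU_n|_p$, with $a_0=|U_n|_p$. Fix $0\le j<r$ and let $F=\Delta_1\cdots\Delta_jU_n$. By (\ref{rank}), $\E_{j+1}\cdots\E_nU_n=0$. The same then holds for $F$, and telescoping gives
\[
F=\sum_{k=j+1}^nD_k,\qquad D_k=\E_{k+1}\cdots\E_n\Delta_kF .
\]
Here $\E_kD_k=0$, and $|D_k|_p\le|\Delta_kF|_p=a_{j+1}$ by the symmetry of $U_n$. Thus (\ref{holder}) yields
$a_j^p=\sum_k\E[\varphi(F)D_k]\le(p-1)(n-j)\,a_j^{p-2}a_{j+1}^2$, whence
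\begin{equation}\label{step}
a_j^2\le(p-1)(n-j)\,a_{j+1}^2,\qquad 0\le j<r .
\end{equation}

Finally, $\Delta_1\cdots\Delta_r$ has norm at most $2^r$ and annihilates $\Phi(\xi_I)$ unless $I\supset[r]$. The proportion of such sets $I$ is $\binom dr/\binom nr$, so
\begin{equation}\label{last}
a_r\le2^r\binom dr\binom nr^{-1}|\Phi|_p .
\end{equation}
By (\ref{step}), $a_0^2\le(p-1)^r\,r!\binom nr a_r^2$. Together with (\ref{last}), this is (\ref{main}). \hfill$\Box$

\bigskip
{\bf Corollary 2.1.} {\it Let also $\Var\Phi=1$. Then (\ref{OS2}) holds with the constant $C_r\binom dr r^{r/2}$. Inequality (\ref{OS1}) holds with the constant $C_r$ if $\sigma(n)=\tilde\sigma_n$, and with $C_r/\delta$ if $\sigma(n)=\sigma_n$. In all three bounds, $(p/\ln p)^d$ may be replaced by $(p-1)^{r/2}$.}

\medskip
{\bf Proof.} Since $\ln p\le\sqrt p$, we have $(p-1)^{r/2}\le(p/\ln p)^d$. It remains to compare the normings. Clearly $s_n\le\binom dr(r/n)^{r/2}$ and $s_n\le\tilde\sigma_n$. By (\ref{rank}), the variables $h_r(\xi_J)$, $|J|=r$, are orthogonal, and $\E[U_nh_r(\xi_J)]=\binom dr\binom nr^{-1}\delta^2$. Bessel's inequality gives $\sigma_n\ge\delta s_n$. (This bound also follows from Hoeffding's variance formula; see \cite[Theorem 1]{NZL}.) \hfill$\Box$

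\bigskip
{\bf Remark 2.1.} The theorem of \cite{OS16} leaves its constant unspecified, but formula (2.9) in its proof is explicit. Its right side is at least $15^r(p/\ln p)^rs_n|\Phi|_p$. That formula also follows from (\ref{holder}), because $C_r$ can be replaced by $8^{r/2}$ in (\ref{main}).

Indeed, write $F=\E_kF+\Delta_kF$ and take $D=\Delta_kF$ in (\ref{holder}). This gives $|F|_p^2\le|F|_p|\E_kF|_p+(p-1)|\Delta_kF|_p^2$, and therefore
\[
|F|_p^2\le|\E_kF|_p^2+2(p-1)|\Delta_kF|_p^2 .
\]
Starting from $U_n$, split in this way for $k=1,\ldots,n$, as in the inductive proof of Bonami's lemma \cite[Chapter 9]{ODonnell}. Stop splitting a term once it carries $r$ operators $\Delta$. The terms that end with fewer than $r$ vanish by (\ref{rank}). The others correspond to the $r$-subsets of $[n]$, and each has norm at most $a_r$. So $a_0^2\le(2(p-1))^r\binom nr a_r^2$, and (\ref{last}) applies.

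\bigskip
We turn to {\it lower bounds}. For $1\le r\le d$ define
\[
K_{d,r}(p)=\sup\frac{n^{r/2}|U_n|_p}{|\Phi|_p}.
\]
The supremum is over $n>d$, all laws of $\xi_1$, and all centered kernels in $L_p$ of degree $d$ and rank $r$. Below, $\varepsilon_1,\varepsilon_2,\ldots$ are independent symmetric signs and $\varepsilon_J=\prod_{j\in J}\varepsilon_j$.

\medskip
{\bf Theorem 2.2.} {\it For all $p\ge2$,}
\[
2^{-(d+1)}p^{r/2}\le K_{d,r}(p)\le C_r\binom dr r^{r/2}\,p^{r/2}.
\]

{\bf Proof.} The upper bound is in Corollary 2.1. For the lower bound take $\xi_i=\varepsilon_i$ and $\Phi=\binom dr^{-1}\sum_{J\subset[d],\,|J|=r}\varepsilon_J$. This kernel has rank $r$, and $|\Phi|_p\le1$. If all $n$ signs are positive then $U_n=1$, so $|U_n|_p\ge2^{-n/p}$. Choose $n=d+\lceil p\rceil$, which satisfies $p\le n\le(d+1)p$. \hfill$\Box$

\medskip
Thus the order $(p/\ln p)^d$, presented as unimprovable in \cite[Theorem 2.2]{OS16}, is not sharp. The Poisson example given there shows that $|\Phi|_p$ itself can have this order, but it does not bound the ratio from below.

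The next example shows that the dependence on the kernel in the last case of Corollary 2.1 cannot be removed. (For $r=d$ the question does not arise, since $\delta=1$.)

\medskip
{\bf Proposition 2.1.} {\it Let $1\le r<d$ and $p>2$. The ratio $|U_n/\sigma_n|_p\big/|\Phi|_p$ is unbounded over $n>d$, laws of $\xi_1$, and centered kernels in $L_p$ of degree $d$, rank $r$ and variance one.}

\medskip
{\bf Proof.} Let $\xi_i=(\varepsilon_i,\eta_i)$, where the $\eta_i$ are independent Bernoulli variables with mean $\alpha\in(0,1)$, independent of the signs. Put $\eta(J)=\sum_{j\in J}\eta_j$ and
\[
\Phi=\varepsilon_{[d]}+\alpha^{-1/p}\binom dr^{-1}\sum_{J\subset[d],\,|J|=r}\varepsilon_J\,\eta(J).
\]
This kernel is centered and has rank $r$, with $\Var\Phi\ge1$ and $|\Phi|_p\le1+r$. Dividing it by its standard deviation leaves $U_n/\sigma_n$ unchanged and does not increase $|\Phi|_p$. So it suffices to show that $|U_n/\sigma_n|_p$ is unbounded. We have
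\[
U_n=\binom nd^{-1}\sum_{|I|=d}\varepsilon_I+\alpha^{-1/p}\binom nr^{-1}\sum_{|J|=r}\varepsilon_J\,\eta(J).
\]
The second term has $L_2$ norm at most $r\alpha^{1/2-1/p}$, so $\sigma_n\to\binom nd^{-1/2}$ as $\alpha\to0$.

With probability $n\alpha(1-\alpha)^{n-1}$, exactly one of $\eta_1,\ldots,\eta_n$ equals $1$. On this event, orthonormality of the products of signs gives
\[
\E[U_n^2\mid\eta]\ge\alpha^{-2/p}\binom nr^{-2}\binom{n-1}{r-1}=\alpha^{-2/p}\,\frac rn\binom nr^{-1}.
\]
Since $\E|U_n|^p\ge\E\big(\E[U_n^2\mid\eta]^{p/2}\big)$, we obtain
\[
\liminf_{\alpha\to0}\left|\frac{U_n}{\sigma_n}\right|_p\ge n^{1/p}\left[\frac rn\binom nd\binom nr^{-1}\right]^{1/2}.
\]
The right side has order $n^{1/p+(d-r-1)/2}$ and tends to infinity with $n$. \hfill$\Box$

\section{Bounds in Grand Lebesgue Spaces and exponential tails.}

For a positive function $\psi$ on $[2,b)$, $2<b\le\infty$, the Grand Lebesgue norm is
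\[
\|\zeta\|_{G\psi}=\sup_{2\le p<b}\frac{|\zeta|_p}{\psi(p)} .
\]
Set $\psi^{(r)}(p)=p^{r/2}\psi(p)$.

\medskip
{\bf Theorem 3.1.} {\it If $\Phi$ is centered, of rank $r$, and $B=\|\Phi\|_{G\psi}<\infty$, then for all $n\ge d$ and $x>0$}
\[
\|U_n/s_n\|_{G\psi^{(r)}}\le C_rB,\qquad
\Prob(|U_n|>xs_n)\le\inf_{2\le p<b}\left[\frac{C_rB\,\psi^{(r)}(p)}x\right]^p .
\]

{\bf Proof.} Insert $|\Phi|_p\le B\psi(p)$ into (\ref{main}), and then apply Markov's inequality. \hfill$\Box$

\medskip
Since $\psi^{(r)}(p)\le(p/\ln p)^d\psi(p)$, this contains \cite[Theorem 3.1]{OS16}, with the normings understood as in Corollary 2.1.

\medskip
{\bf Example 3.1.} Suppose that $|\Phi|_p\le Bp^{1/m}$ for all $p\ge2$, where $0<m\le\infty$. Put $\kappa=r/2+1/m$. The choice $p=(x/(eC_rB))^{1/\kappa}$ gives
\[
\Prob(|U_n|>xs_n)\le\exp\left\{-\left(\frac x{eC_rB}\right)^{1/\kappa}\right\},\qquad x\ge2^\kappa eC_rB .
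\]
For finite $m$ the power of $x$ is $2m/(2+rm)$. The corresponding power in \cite[Example 3.3]{OS16} is $m/(1+dm)$, up to a logarithmic factor. For bounded kernels ($m=\infty$) our power is $2/r$, which for $r=d$ is the one known from \cite{AG}.

\section{Concluding remarks.}

{\bf A.} Symmetry and equality of distributions served only to make the norms $|\Delta_kF|_p$ equal and to count terms. Let $F\in L_p$ be any function of independent variables with $\E[F\mid\xi_J]=0$ for $|J|<r$. Then the same proof gives
\[
|F|_p^2\le r!\,(p-1)^r\sum_{|J|=r}\Big|\prod_{k\in J}\Delta_kF\Big|_p^2 .
\]
This applies, for instance, to weighted and incomplete $U$-statistics.

\medskip
{\bf B.} The constants $C_r$ and $8^{r/2}$ are not claimed to be optimal. For $p=2$ the sharp bound is given in \cite{NZL}.

\medskip
{\bf C.} The factor $p/\ln p$ belongs to inequalities of Rosenthal type, in which variances and $p$-th moments enter separately; see \cite{GLZ}. We do not reprove those inequalities. They are not needed when the right side involves only $|\Phi|_p$.

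\end{document}
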